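\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Hi}{\mathcal{H}}
\newcommand{\Sw}{\mathcal{S}}
\newcommand{\Av}{\mathcal{A}}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\kb}[2]{|#1\rangle\langle #2|}

\title[Controllability of the Jaynes-Cummings dynamics]{A short proof of the approximate controllability of the Jaynes-Cummings dynamics for every nonzero coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the Jaynes-Cummings dynamics with a single control, coupled to the position or to the momentum of the oscillator. Pinna and Panati proved that it is approximately controllable when the coupling constant $g$ avoids a countable set.

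We give a short proof which covers every $g\neq0$, every positive oscillator frequency and every detuning, with a control taking only two values. No eigenvalue is computed and no controllability criterion is invoked. The tools are recurrence, the Trotter product formula and Fourier inversion.
\end{abstract}

\maketitle

\section{Introduction}

The Jaynes-Cummings (JC) model \cite{JC} describes a two-level atom which exchanges excitations with one mode of a quantized field. Suppose that only the field can be driven from outside. Can every state of the whole system be steered arbitrarily close to every other one? For the driven oscillator alone the answer is negative \cite{MR}, so a positive answer has to come from the coupling to the atom.

Pinna and Panati \cite{PP} obtained such an answer for all values of the coupling constant $g$ outside a countable set $S_*$, made of $0$ and of the solutions of four families of equations. Their strategy had been used in \cite{BMPS} for the Rabi model. They diagonalize the Hamiltonian, compute the matrix elements of the control, and compare spectral gaps case by case. The conclusion then follows from the non-resonance criterion of Boscain, Caponigro, Chambrion and Sigalotti \cite{BCCS}. Another approach, based on weakly conical eigenvalue intersections, is due to Liang et al.\ \cite[Theorem 6.1]{LP}. It gives approximate controllability of a driven JC system on the unitary group, for almost every value of the parameters, and it too rests on a general spectral criterion.

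In this paper we prove directly that the system of \cite{PP} is approximately controllable for every $g\neq0$ (Theorem \ref{main}). The value $g=0$ is a true exception, and for $g\ne0$ one can even approximate every unitary operator in the strong topology (Theorem \ref{sharp}). The key observation is the following. By displacing the oscillator one obtains a flow which translates the field and rotates the spin at the same time. After a full turn of the spin, only the translation is left. This separates the two subsystems, whatever the spectrum may be.

The general tools are borrowed. Strong closures of sets of propagators were used for JC systems, with controls acting also on the atom, in \cite{KZS,Ke}. Time reversal by recurrence appears in \cite{BB,Ke}, and Lonigro \cite{Lo} combines it with the Trotter formula to avoid gap conditions for rank-one controls. Conjugations, Trotter products and strong limits are used systematically by Beauchard and Pozzoli \cite{BP}. It is familiar in quantum optics that displacing the field produces a drive on the atom. Eickbusch et al.\ \cite{Ei} showed, at the level of Lie algebras of polynomials, that spin rotations and spin-dependent displacements are universal. We prove the version that we need by writing rank-one operators as integrals of Weyl operators, a device going back to von Neumann \cite{vN}. What we have not found in the literature is the extraction of these operations from the single control (Section \ref{step1}), and the resulting removal of the exceptional couplings.

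Since it relies on recurrence, our argument gives no estimate of the control time. It would be interesting to have a quantitative version.

\section{The Jaynes-Cummings model}

\subsection{Definition of the model}\label{model}
Let $\Hi=L^2(\R)\otimes\C^2$ and $\Sw=\Sw(\R)\otimes\C^2$, where $\Sw(\R)$ is the Schwartz space. We write $X$ for multiplication by $x$, $P=-\iu\partial_x$, and
\[
\sigma_x=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad
\sigma_y=\begin{pmatrix}0&-\iu\\ \iu&0\end{pmatrix},\qquad
\sigma_z=\begin{pmatrix}1&0\\0&-1\end{pmatrix}.
\]
With $\hbar=1$ and tensor signs omitted, the JC Hamiltonian is
\begin{equation}\label{H}
H=\frac{\omega}{2}(X^2+P^2)+\frac{\Omega}{2}\sigma_z+\gamma\,(X\sigma_x-P\sigma_y),
\qquad \gamma:=\frac{g}{\sqrt2},
\end{equation}
where $\omega>0$ and $\Omega,g\in\R$.

The operators $X$ and $P$ are infinitesimally bounded with respect to $X^2+P^2$. By the Kato-Rellich theorem \cite[Theorem X.12]{RS}, $H+uX$ and $H+uP$ are self-adjoint on the domain of $X^2+P^2$ for every $u\in\R$. This domain embeds compactly in $\Hi$, so each of them has an orthonormal basis of eigenvectors. We need no other spectral information.

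\subsection{Transformations of the JC Hamiltonian}
Since $\eu^{-\iu sX}P\eu^{\iu sX}=P+s$ and $\eu^{\iu sP}X\eu^{-\iu sP}=X+s$, we have on $\Sw$
\begin{align}
\eu^{-\iu sX}H\eu^{\iu sX}&=H+s\,(\omega P-\gamma\sigma_y)+\omega s^2/2,\label{shiftP}\\
\eu^{\iu sP}H\eu^{-\iu sP}&=H+s\,(\omega X+\gamma\sigma_x)+\omega s^2/2.\label{shiftX}
\end{align}
Since distinct Pauli matrices anticommute, we also have on $\Sw$
\begin{equation}\label{flip}
H-\sigma_yH\sigma_y=\Omega\sigma_z+2\gamma X\sigma_x,\qquad
H-\sigma_xH\sigma_x=\Omega\sigma_z-2\gamma P\sigma_y.
\end{equation}
Finally, let $R=\mathcal F\otimes\mathrm{diag}(1,\iu)$, where $\mathcal F$ is the unitary Fourier transform. The map $A\mapsto RAR^*$ sends $(X,P,\sigma_x,\sigma_y,\sigma_z)$ to $(-P,X,\sigma_y,-\sigma_x,\sigma_z)$, whence
\begin{equation}\label{XP}
R\,(H+uP)\,R^*=H+uX.
\end{equation}

\section{General setting and main result}

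\subsection{General setting}
Fix $c>0$ and $H_{\rm con}\in\{X,P\}$. The control system is
\begin{equation}\label{sys}
\iu\,\partial_t\psi=\bigl(H+u(t)H_{\rm con}\bigr)\psi,\qquad u(t)\in[0,c].
\end{equation}
A piecewise constant control, equal to $u_1,\dots,u_n$ on consecutive intervals of lengths $t_1,\dots,t_n>0$, has the \textbf{propagator}
\[
\Upsilon=\eu^{-\iu t_n(H+u_nH_{\rm con})}\cdots\eu^{-\iu t_1(H+u_1H_{\rm con})}.
\]

\begin{dfn}
System \eqref{sys} is \textbf{approximately controllable} if, given unit vectors $\Psi_{\rm in},\Psi_{\rm fin}\in\Hi$ and $\varepsilon>0$, some propagator $\Upsilon$ satisfies $\|\Upsilon\Psi_{\rm in}-\Psi_{\rm fin}\|<\varepsilon$.
\end{dfn}

We shall use the Trotter product formula in its textbook form.

\begin{thm}[{\cite[Theorem VIII.31]{RS}}]\label{trotter}
Let $A$ and $B$ be self-adjoint, and let $A+B$ be essentially self-adjoint on $D(A)\cap D(B)$, with closure $C$. Then $(\eu^{\iu tA/n}\eu^{\iu tB/n})^n\to\eu^{\iu tC}$ strongly as $n\to\infty$, for every $t\in\R$.
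\end{thm}

\subsection{Statement of the result}
In both theorems $\omega>0$, $\Omega\in\R$, $c>0$ and $H_{\rm con}\in\{X,P\}$ are arbitrary.

\begin{thm}[\bf Approximate controllability]\label{main}
For every $g\neq0$, system \eqref{sys} is approximately controllable. Controls with values in $\{0,c\}$ suffice.
\end{thm}

\begin{thm}[\bf The singular set is $\{0\}$]\label{sharp}
For $g=0$, system \eqref{sys} is not approximately controllable. For $g\neq0$, its propagators are strongly dense in the unitary group of $\Hi$.
\end{thm}

The set $S_*$ of \cite{PP} contains $0$, so Theorem \ref{main} includes the controllability result of that paper. It also shows that the nonzero points of $S_*$ need not be excluded, and that the detuning $\Omega-\omega$ need not be small.

The proof of Theorem \ref{main} has two steps. We first realize spin rotations and spin-dependent displacements as limits of propagators (Section \ref{step1}). From these we build rotations in two-dimensional subspaces, three of which suffice to join any two unit vectors of $\Sw$ (Section \ref{step2}).

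\section{Proof of Theorem \ref{main}}
\setcounter{subsection}{-1}

\subsection{Preliminaries}
By \eqref{XP} we may assume $H_{\rm con}=X$. Let $G$ be the strong closure, inside the unitary group, of the set of propagators of $\{0,c\}$-valued controls. Multiplication of unitaries is strongly continuous, so $G$ is closed under products. We set
\[
\Av:=\{A\text{ self-adjoint on }\Hi\ :\ \eu^{\iu tA}\in G\text{ for all }t\in\R\}.
\]
This set is stable under real multiples, and it obeys four rules.

\begin{lemma}\label{rules}\leavevmode
\begin{itemize}
\item[(R1)] $H$ and $H+cX$ belong to $\Av$.
\item[(R2)] If $A,B\in\Av$ and $s\in\R$, then $\eu^{\iu sB}A\eu^{-\iu sB}\in\Av$.
\item[(R3)] Let $A,B\in\Av$ have domains containing $\Sw$, and let $C$ be self-adjoint with core $\Sw$. If $C=\alpha A+\beta B$ on $\Sw$ with $\alpha,\beta\in\R$, then $C\in\Av$.
\item[(R4)] If a sequence of bounded elements of $\Av$ converges strongly on $\Hi$, its limit belongs to $\Av$.
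\end{itemize}
\end{lemma}

\begin{proof}
(R1) Let $A$ be $H$ or $H+cX$. It has a basis of eigenvectors, so there are times $t_k\to+\infty$ with $\eu^{-\iu t_kA}\to1$ strongly (Lemma \ref{anc}(a) in the Appendix). Thus $\eu^{\iu tA}$ is the limit of $\eu^{-\iu(t_k-t)A}$, which is a propagator for large $k$.

(R2) The conjugated operator generates the group $\eu^{\iu sB}\eu^{\iu tA}\eu^{-\iu sB}$, which lies in $G$.

(R3) On $D(A)\cap D(B)$, the operator $\alpha A+\beta B$ is a symmetric extension of $C|_{\Sw}$. It is therefore essentially self-adjoint with closure $C$, and Theorem \ref{trotter} applies.

(R4) The exponentials converge strongly as well (Lemma \ref{anc}(b)).
\end{proof}

The domain conditions in (R3) hold each time we use it. Indeed, we only conjugate by unitaries that preserve $\Sw$. Moreover, $C$ is always bounded, or of the form $XM+N$ or $PM+N$ with $M,N$ Hermitian $2\times2$ matrices. Diagonalizing $M$ shows that such an operator is essentially self-adjoint on $\Sw$.

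\subsection{Separating the spin from the field}\label{step1}
We claim that, for $\gamma\ne0$,
\begin{equation}\label{four}
\sigma_x,\quad\sigma_z,\quad X\sigma_z,\quad P\sigma_z\quad\text{belong to }\Av.
\end{equation}

By (R1) and (R3), $X\in\Av$. By (R2), the operators \eqref{shiftP} with $s=\pm1$ are in $\Av$. Taking half their difference,
\[
Q:=\omega P-\gamma\sigma_y\in\Av.
\]
The two terms of $Q$ commute, and $\eu^{\pm\iu\pi\sigma_y}=-1$. Therefore
\[
\eu^{\pm\iu\pi Q/\gamma}=-\eu^{\pm\iu\ell P},\qquad \ell:=\pi\omega/\gamma\neq0.
\]
By (R2), the operators \eqref{shiftX} with $s=\pm\ell$ are in $\Av$. Their difference gives $\omega X+\gamma\sigma_x\in\Av$, and subtracting $\omega X$ gives $\sigma_x\in\Av$.

Since $\eu^{\iu\pi\sigma_j/2}=\iu\sigma_j$, rule (R2) allows conjugation by any Pauli matrix already known to be in $\Av$. The identity $\sigma_xQ\sigma_x-Q=2\gamma\sigma_y$ thus yields $\sigma_y\in\Av$. Then $\sigma_z\in\Av$, because
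\begin{equation}\label{quarter}
\eu^{\iu\pi\sigma_y/4}\,\sigma_x\,\eu^{-\iu\pi\sigma_y/4}=\sigma_z
=\eu^{-\iu\pi\sigma_x/4}\,\sigma_y\,\eu^{\iu\pi\sigma_x/4}.
\end{equation}
Both operators in \eqref{flip} are now in $\Av$. Subtracting $\Omega\sigma_z$, we get $X\sigma_x,P\sigma_y\in\Av$. The conjugations \eqref{quarter} turn these into $X\sigma_z$ and $P\sigma_z$, which proves \eqref{four}.

\subsection{Joining two states}\label{step2}
We write vectors of $\Hi$ as pairs of functions. For a bounded operator $A$ on $L^2(\R)$, set
\[
\Sigma(A):=\begin{pmatrix}0&A\\A^*&0\end{pmatrix}.
\]
For $L\in\{P,X,1\}$ we have $\eu^{\iu sL\sigma_z}=\mathrm{diag}(\eu^{\iu sL},\eu^{-\iu sL})$, and so
\[
\eu^{\iu sL\sigma_z}\,\Sigma(A)\,\eu^{-\iu sL\sigma_z}=\Sigma\bigl(\eu^{\iu sL}A\,\eu^{\iu sL}\bigr).
\]
Start from $\Sigma(1)=\sigma_x$ and apply this identity with $L=P$, $X$ and $1$, in this order. By \eqref{four} and (R2), we get $\Sigma(\eu^{\iu\theta}\eu^{\iu sX/2}\eu^{\iu tP}\eu^{\iu sX/2})\in\Av$ for all real $\theta,s,t$. Now $\eu^{\iu sX/2}\eu^{\iu tP}\eu^{\iu sX/2}=\eu^{\iu st/2}\,W(s,t)$, where
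\[
\bigl(W(s,t)\psi\bigr)(x):=\eu^{\iu sx}\psi(x+t).
\]
Taking real multiples, we conclude that
\begin{equation}\label{weyl}
\Sigma\bigl(z\,W(s,t)\bigr)\in\Av\qquad\text{for all }z\in\C\text{ and }s,t\in\R.
\end{equation}

Let $\phi,\chi\in\Sw(\R)$. The function $(x,t)\mapsto\phi(x)\overline{\chi(x+t)}$ is in $\Sw(\R^2)$. By Fourier inversion in $x$, it equals $\int k(s,t)\,\eu^{\iu sx}\,ds$ for some $k\in\Sw(\R^2)$. Hence, for $\psi\in\Sw(\R)$,
\[
\iint k(s,t)\bigl(W(s,t)\psi\bigr)(x)\,ds\,dt
=\phi(x)\int\overline{\chi(x+t)}\,\psi(x+t)\,dt=\phi(x)\,\langle\chi,\psi\rangle .
\]
It follows that
\[
\Sigma\bigl(\kb{\phi}{\chi}\bigr)=\iint\Sigma\bigl(k(s,t)W(s,t)\bigr)\,ds\,dt,
\]
where the integrand is strongly continuous and has integrable norm $|k(s,t)|$. The Riemann sums over a square $[-n,n]^2$ lie in $\Av$ by \eqref{weyl} and (R3). We apply (R4) once to pass to the integral over the square, and once more to let $n\to\infty$. This gives
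\begin{equation}\label{rankone}
\Sigma\bigl(\kb{\phi}{\chi}\bigr)\in\Av\qquad\text{for all }\phi,\chi\in\Sw(\R).
\end{equation}

Suppose now that $\|\phi\|=\|\chi\|=1$, and let $J:=\iu\,\Sigma(\iu\kb{\phi}{\chi})$. Then $J(\phi,0)=(0,\chi)$ and $J(0,\chi)=-(\phi,0)$. So $\eu^{\theta J}$, which belongs to $G$ by \eqref{rankone}, acts as a rotation:
\[
\eu^{\theta J}\,(\phi\cos\alpha,\ \chi\sin\alpha)=\bigl(\phi\cos(\alpha+\theta),\ \chi\sin(\alpha+\theta)\bigr).
\]
Every unit vector of $\Sw$ has the form $(\phi\cos\alpha,\chi\sin\alpha)$ with normalized $\phi,\chi\in\Sw(\R)$. Any two of them are joined by three rotations,
\[
(\phi\cos\alpha,\ \chi\sin\alpha)\longmapsto(\phi,0)\longmapsto(0,\chi')\longmapsto(\phi'\cos\alpha',\ \chi'\sin\alpha'),
\]
associated with the pairs $(\phi,\chi)$, $(\phi,\chi')$ and $(\phi',\chi')$.

Finally, given $\Psi_{\rm in}$, $\Psi_{\rm fin}$ and $\varepsilon$, choose unit vectors $\Psi,\Psi'\in\Sw$ within $\varepsilon/3$ of $\Psi_{\rm in}$ and $\Psi_{\rm fin}$, respectively. We have just found an element of $G$ mapping $\Psi$ to $\Psi'$. By the definition of $G$, the propagator $\Upsilon$ of some $\{0,c\}$-valued control satisfies $\|\Upsilon\Psi-\Psi'\|<\varepsilon/3$. Then $\|\Upsilon\Psi_{\rm in}-\Psi_{\rm fin}\|<\varepsilon$. \qed

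\section{Proof of Theorem \ref{sharp}}

If $g=0$, every propagator commutes with $\sigma_z$. A state $(\phi,0)$ therefore stays orthogonal to all states $(0,\chi)$.

Let $g\neq0$, and take again $H_{\rm con}=X$. Let $h_0,h_1,\dots$ be the Hermite functions, and let $v_1,v_2,\dots$ be the orthonormal basis
\[
(h_0,0),\ (0,h_0),\ (h_1,0),\ (0,h_1),\ \dots
\]
Two consecutive vectors are, in some order, of the form $(\phi,0)$ and $(0,\chi)$. The operators $\Sigma(\kb{\phi}{\chi})$ and $\Sigma(-\iu\kb{\phi}{\chi})$ act on their span as the first two Pauli matrices, and vanish on its orthogonal complement. By \eqref{rankone}, $G$ contains the group $SU(2)$ of this plane. By Givens elimination, products of such elements give every special unitary operator of $V_n:=\mathrm{Span}\{v_1,\dots,v_n\}$, extended by the identity on $V_n^\perp$.

Fix a unitary operator $U$ and an integer $m$. For large $n>m$, project $Uv_1,\dots,Uv_m$ onto $V_n$ and apply the Gram-Schmidt procedure. The resulting orthonormal vectors $w_1,\dots,w_m\in V_n$ tend to $Uv_1,\dots,Uv_m$ as $n\to\infty$. Since $n>m$, some element of $SU(V_n)$ maps $v_j$ to $w_j$ for all $j\le m$. Hence every strong neighbourhood of $U$ meets $G$, and $U\in G$. \qed

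\appendix
\section{Ancillary results}

For completeness we prove the two standard facts used in Lemma \ref{rules}.

\begin{lemma}\label{anc}\leavevmode
\begin{itemize}
\item[(a)] If a self-adjoint operator $A$ on $\Hi$ has an orthonormal basis of eigenvectors, there are times $t_k\to+\infty$ such that $\eu^{-\iu t_kA}\to1$ strongly.
\item[(b)] If a sequence of bounded self-adjoint operators $A_n$ converges strongly on $\Hi$ to $A$, then $A$ is bounded and self-adjoint, and $\eu^{\iu tA_n}\to\eu^{\iu tA}$ strongly for every $t\in\R$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $\lambda_1,\lambda_2,\dots$ be the eigenvalues. By diagonal extraction, there are integers $n_1<n_2<\dots$ such that $\eu^{-\iu n_k\lambda_j}$ converges for every $j$. Put $t_k:=n_{2k}-n_k\ge k$. Then $\eu^{-\iu t_k\lambda_j}\to1$ for every $j$. The unitaries $\eu^{-\iu t_kA}$ thus tend to the identity on a basis, hence strongly.

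(b) By the uniform boundedness principle, $\sup_n\|A_n\|<\infty$. So $A$ is bounded and self-adjoint, and $A_n^j\to A^j$ strongly for every $j$. The same bound allows us to pass to the limit term by term in the exponential series.
\end{proof}

\end{document}
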